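# Sound Merlin-Arthur Classifiers without Informative Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Merlin-Arthur classifiers bound the information in a selected feature through completeness, soundness and a constant of the dataset, the Asymmetric Feature Correlation. We determine how much of this guarantee survives without that constant when the pixels are independent. We construct data with $d=\Theta(k^2)$ independent uniform pixels and an efficient classifier that exchanges $k$ pixels, with completeness and soundness errors $e^{-\Omega(k)}$. Yet 99% of the data points contain no informative feature, even among features that cover 99% of the pixels. For features covering a smaller constant fraction, both errors can be as small as $\vartheta^k$, for any $\vartheta>1-1/e$. The size $k^2$ and the base $1-1/e$ are both optimal.

## 1 Introduction

A classifier that decides from a few selected pixels appears to explain itself. However, the selector may encode the class in its choice of pixels, while the pixels themselves say nothing (Yu et al., 2019). The Merlin-Arthur classifier of Wäldchen et al. (2024) addresses this with two provers. Merlin selects a feature to convince the verifier Arthur of the true class, and Morgana selects one to convince him of the false class. Let $\epsilon_c$ be the probability that Merlin fails and $\epsilon_s$ the probability that an optimal Morgana succeeds. Their analysis shows that the average precision of Merlin's features satisfies

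$$\mathrm{Pr}_{\mathcal D}(M)\ \ge\ 1-\epsilon_c-\frac{\kappa\,\epsilon_s}{1-\epsilon_c},\tag{1}$$

where $\kappa$ is the *Asymmetric Feature Correlation* (AFC). No practical way to estimate $\kappa$ is known, and it is assumed to be $O(1)$.

One might try to remove this assumption in three ways. One could restrict the data to have little correlation. One could demand extremely small errors. Or one could weaken the conclusion, and ask only that Merlin's feature become informative after some pixels are added or deleted.

We show that the three repairs fail even in combination, and we locate the point at which they begin to work.

### 1.1 Related Work

Chang et al. (2019) analyse optimal players under an independence assumption on the features. Wäldchen et al. (2024) replace this assumption by the AFC and show with their "fish and fruit" dataset that the dependence on $\kappa$ is asymptotically tight. That example leaves three questions open. **(i)** Its features are strongly correlated. **(ii)** With $n$ features per class, its errors are of order $1/n$. **(iii)** Its features become fully informative once a second object position is revealed. Wäldchen (2023) proves that exploiting the AFC is NP-hard in the worst case. Turan et al. (2025) extend the framework to concept encodings and retain the assumption $\kappa=O(1)$.

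The closest mathematical results come from query complexity. Answering a question of Tardos (1989), Smyth (2002) showed that approximate certificates of size $k$ under the uniform distribution yield approximate decision trees of depth $O(k^2)$. His proof uses an inequality of Kahn, Saks and Smyth (2011). The least size of a high-precision feature is known in that literature as the query corruption bound (see Gavinsky et al., 2017). Raising such a bound by changing a few labels is the idea behind the smooth rectangle bound of Jain and Klauck (2010), and we use this idea too.

Quadratic gaps are known in the worst case. Jain and Klauck prove one for the AND of $k$ ORs of $k$ bits. Under the i.i.d. distribution that balances this function, however, $O(k^2/\log k)$ queries suffice on average, and its certificates have precision one. Bun and Thaler (2017) separate approximate degree almost quadratically from certificate complexity. By duality, such bounds yield pairs of distributions that agree on all small features (Bogdanov et al., 2016), but the resulting pixels need not be independent.

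### 1.2 Contribution

To our knowledge, we give the first sound and complete classifier on independent pixels for which no feature of comparable size is informative.

1. In Theorem 2.4, $O(\sqrt d)$ pixels convince Arthur with exponentially small errors, while features with $0.99d$ pixels are uninformative. The same data defeats the debate and adversarial-classifier setups (Appendix A).
2. The construction is optimal in feature size up to a constant factor, and optimal in the base of the error. The feature size at which information is guaranteed jumps from $k$ to $\Theta(k^2)$ when that base crosses $1-1/e$ (Theorem 2.7).
3. As a by-product, the quadratic relation between approximate certificates and decision trees is tight without logarithmic loss on product spaces with growing alphabets.

## 2 Theoretical Framework

We use the setting of Wäldchen et al. (2024). A two-class data space consists of a set $D\subset[0,1]^d$, a distribution $\mathcal D$ on $D$ and a class map $c:D\to\{-1,1\}$. We write $\mathcal D_l$ for $\mathcal D$ conditioned on class $l$. The space has *independent pixels* if $D$ is a product of finite sets and $\mathcal D$ is a product distribution.

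A *feature* $\mathbf z=\mathbf x_S$ lists the positions and values of the pixels of a data point in a set $S$. Its size is $|S|$. We write $\mathbf z\subseteq\mathbf x$ if $\mathbf x$ contains the feature.

**Definition 2.1** ($k$-Pixel Classifier). A $k$-pixel classifier consists of a map $A$ from features to $\{-1,0,1\}$ and a selector $M$, where $M(\mathbf x)\subseteq\mathbf x$ has size at most $k$. Its errors are

$$\epsilon_c=\max_l\mathbb P_{\mathbf x\sim\mathcal D_l}[A(M(\mathbf x))\ne l],\qquad \epsilon_s=\max_l\mathbb P_{\mathbf x\sim\mathcal D_l}[\exists\,\mathbf z\subseteq\mathbf x:A(\mathbf z)=-l].$$

The answer $0$ is an abstention. Morgana is optimal in this definition, so our lower bounds do not depend on a weak adversary.

### 2.1 Precision and Informative Features

**Definition 2.2** (Average Precision). For a selector $M$, let
$$\mathrm{Pr}_{\mathcal D}(M)=\mathbb E_{\mathbf y\sim\mathcal D}\,\mathbb P_{\mathbf x\sim\mathcal D}[c(\mathbf x)=c(\mathbf y)\mid M(\mathbf y)\subseteq\mathbf x].$$

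**Definition 2.3** (Informative Feature). A feature $\mathbf z$ is *$\eta$-informative* if
$$\left|\mathbb P[c(\mathbf x)=1\mid\mathbf z\subseteq\mathbf x]-\tfrac12\right|>\eta.$$

If $\mathbf z$ is not $\eta$-informative, its mutual information $H(c)-H(c\mid\mathbf z\subseteq\mathbf x)$ is at most $4\eta^2$ bits. This follows from the binary entropy bound $H_b(p)\ge4p(1-p)$.

### 2.2 Soundness without Information

Put

$$\rho=1-\frac1e,\qquad\psi(\sigma)=\frac1{e-1}\int_0^\sigma\ln(e-1+u)\,du.$$

The function $\psi$ is continuous and strictly increasing, with $\psi(0)=0$ and $\psi(1)=\ln(1/\rho)$.

**Theorem 2.4** (Main Theorem). *Fix $\sigma\in(0,1)$, $\eta\in(0,\frac14]$ and $0<\gamma<\sigma\psi(\sigma)$. For every sufficiently large $k$ there are $d=\Theta(k^2)$ and a power of two $q\le2^{\mathrm{polylog}\,k}$ with the following property. On $d$ independent pixels, each uniform on $q$ values, each of the statements below holds for some class map and $k$-pixel classifier.*

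*(a) We have $\epsilon_c,\epsilon_s\le e^{-\gamma k}$. With probability at least $1-\eta$, a data point contains no $\eta$-informative feature of size at most $(1-\sigma)^2d$.*

*(b) We have $\epsilon_c\le\eta$ and $\epsilon_s\le e^{-\gamma k}$. No feature of size at most $(1-\sigma)^2d$ is $\eta$-informative.*

*The class maps and the agents run in time $d\cdot\mathrm{polylog}\,k$. Implicit constants depend only on $\sigma,\eta,\gamma$.*

The construction is in Section 3 and the proof in Appendix B. Taking $\sigma=0.005$ covers features with 99% of the pixels. Taking $\sigma$ close to $1$ allows any $\gamma<\ln(1/\rho)$.

In case (a), *every* selector of size at most $(1-\sigma)^2d$ has average precision at most $\frac12+2\eta$. Hence no shrinking or enlarging of Merlin's features within this size can help. For $\eta\le0.1$, inequality (1) forces $\kappa\ge e^{\gamma k}/4$, although the pixels are independent.

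In case (b), Bayes' rule shows that the pixels are almost independent within each class too. Any $(1-\sigma)^2d$ of them have a class-conditional distribution within a pointwise factor $1\pm O(\eta)$ of uniform. Moreover, no decision tree of that depth has accuracy above $\frac12+\eta$, since its leaves are features.

Binary pixels cost only logarithmic factors.

**Corollary 2.5.** *For every $\eta\in(0,\frac14]$ and all large $k$, there are a class map on independent uniform bits and a $k$-pixel classifier with $\epsilon_c\le\eta$ and $\epsilon_s\le e^{-k/\mathrm{polylog}\,k}$, such that no feature of size at most $k^2/\mathrm{polylog}\,k$ is $\eta$-informative.*

### 2.3 Optimality of the Construction

Two complementary bounds show that neither the error rate nor the feature size can be improved. The second is essentially Smyth's theorem, restated for precision.

**Lemma 2.6.** *Let $(A,M)$ be a $k$-pixel classifier on a data space with independent pixels.*

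*(i) For $p>1$ and $\theta_p=1-(1-1/p)^{p-1}$,*
$$\mathrm{Pr}_{\mathcal D}(M)\ge1-\epsilon_c-(\theta_p^{-k}\epsilon_s)^{1/p}.$$

*(ii) For every $\delta>0$, some selector $M'$ of size at most $k^2/\delta$ satisfies*
$$\mathrm{Pr}_{\mathcal D}(M')\ge1-2\epsilon_c-2\epsilon_s-\delta.$$

Fix a target precision $a\in(\frac12,1)$. Consider all data spaces with independent pixels that admit a $k$-pixel classifier with $\epsilon_c,\epsilon_s\le\vartheta^k$. Let $t(k,\vartheta)$ be the least $t$ such that each of them has a selector of size at most $t$ and average precision at least $a$.

**Theorem 2.7** (Threshold). *For fixed $\vartheta$ and all sufficiently large $k$,*

$$t(k,\vartheta)=\begin{cases}k&\text{if }0<\vartheta<1-1/e,\\ \Theta(k^2)&\text{if }1-1/e<\vartheta<1.\end{cases}$$

Below the threshold, Merlin's own features are informative. Above it, informative features may need quadratically more pixels, whoever selects them.

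**Finite Test Sets.** The class map in Theorem 2.4(a) differs with probability at most $e^{-\gamma k}$ from a map $f$ for which the same Merlin has average precision at least $1-e^{-\gamma k}$. Sets of $N$ labelled random samples from the two spaces are therefore within total variation distance $Ne^{-\gamma k}$. Thus no other test-set statistic can reliably certify precision in general with fewer than $(e/(e-1))^{k-o(k)}$ samples, even if the auditor knows the pixel distribution and both agents.

## 3 Explicit Construction

A data point has $r=\Theta(k)$ rows of $s=\Theta(k)$ pixels. Almost every row contains a *witness* of constant average size. A constant expected number of rows contain none, and we call these rows *bad*. The class is a parity of the bad rows. Merlin proves it by showing the bad rows in full and a witness for each other row.

To be informative, a feature must make it unlikely that any partly hidden row is bad. We arrange that this leaves a statistical trace, called an *alarm*, in many rows. Data points with many alarms are exponentially rare, so we can replace their class by the parity of the whole image at little cost in soundness. Conditioned on the feature, however, these rare points are typical.

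We choose the parameters in the following order.

1. Fix $\xi\in(0,\sigma/3)$ such that $\gamma':=(\sigma-3\xi)\,\psi(\sigma-2\xi)>\gamma$.
2. Fix an integer $\lambda$ that is sufficiently large in terms of $\sigma,\xi,\gamma$. Put
$$b=\lceil(e-1)\lambda\rceil,\qquad h=\lfloor(\sigma-\xi)\lambda\rfloor,\qquad m_0=\left\lceil\frac{b^6}{\mathbb P[\mathrm{Poi}(\lambda)\ge b]}\right\rceil.$$
3. Put $\zeta=\xi^4e^{-2\lambda m_0-2}$. Fix $w\ge1$ with $e^{-\xi\zeta w/2}\le\eta$, and put $W=\lceil8w/\eta\rceil$.
4. Let $k$ be sufficiently large. Put $r=\lfloor k/(b+2)\rfloor$, let $s$ be the largest power of $4$ not exceeding $r/W$, and put $d=rs$.

### 3.1 Marks and Witnesses

All rows have the same structure. For every square $s$ there is an explicit undirected $8$-regular multigraph on $s$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $5\sqrt2$ (Gabber and Galil, 1981; Hoory et al., 2006, Theorem 8.2). We identify its vertices with the pixels of a row. A *site of length $\ell$* is a walk with $\ell$ steps. There are $n_\ell=8^\ell s$ such sites.

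A *colour* has a length $\ell$ and an integer intensity $\nu$. For each colour and each site of that length, every pixel visited by the site stores a separate *share* in $\mathbb Z_{n_\ell}$. The site carries a *mark* of the colour if these shares sum to an element of $\{0,\dots,\nu-1\}$. This is additive secret sharing: a feature reveals the mark only if it contains all pixels of the site. In that case we say that it *exposes* the site.

Every pixel also stores a *sign* in $\{-1,1\}$. All shares and signs are independent and uniform. Their ranges are powers of two, so after padding with unused bits every pixel is uniform on the same number $q$ of values.

There are two kinds of witnesses.

**Primary witnesses.** A row has $m_0$ primary colours, of length $0$ and intensity $\lambda$. Any $b$ marks of one primary colour form a witness.

**Reserve witnesses.** A *block of level $g$* consists of $g$ colours of its own, each of length $\ell_g=\lceil10g/\sigma\rceil$ and intensity $1$. It is *complete* if each of its colours has a mark. One mark of each colour then forms a witness, which occupies at most $g(\ell_g+1)\le12g^2/\sigma$ pixels.

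List $m_g=\lfloor e^{0.46g}\rfloor$ blocks of level $g$ for $g=b^2,b^2+1,\dots$, in this order. A row uses the shortest initial segment of this list for which
$$\beta:=\mathbb P[\text{the row is bad}]\le w/r.$$

The primary witnesses determine the error rate. The reserve is rarely needed, but it makes bad rows so rare that Merlin can afford rows of length $\Theta(k)$.

### 3.2 Alarms

A block of level $g$ is *crowded* if it is complete and at least $0.45g$ of its colours have two or more marks. Let $N_g$ be the total number of marks in the level-$g$ blocks of a row, and let $\mu_g=\mathbb EN_g\le ge^{0.46g}$. The row raises an *alarm* if one of the following holds:

- **(A1)** Some primary colour has at least $b+h$ marks.
- **(A2)** Some block is crowded.
- **(A3)** $N_g>\mu_g+e^{g/4}$ for some level $g$.

Condition (A1) produces the constant $1-1/e$. A colour that reaches $b$ marks by chance usually has barely more than $b$. Conditioned on $b$ *specified* marks, it has about $b+\lambda$. The latter count is rarer by a factor of about $\prod_{i\le\lambda}\lambda/(b+i)=\rho^{\,b+o(b)}$.

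### 3.3 Class Maps and Agents

Let $f(\mathbf x)$ be the product of all signs in the first $W$ bad rows, or in all bad rows if there are fewer. The empty product is $1$. Let $\chi(\mathbf x)$ be the product of all $d$ signs. Define

$$U=\{\text{at least }(\sigma-3\xi)r\text{ rows raise an alarm}\},\qquad R=\{\text{at least }W\text{ rows are bad}\}.$$

Both events depend only on the shares. In case (a), let $c=\chi$ on $U$ and $c=f$ elsewhere. In case (b), let $c=\chi$ on $U\cup R$ and $c=f$ elsewhere.

**Merlin** sends the first $W$ bad rows in full, together with one witness from each row that is not bad. He takes a primary witness if possible, and otherwise one of the lowest available level. Ties are broken by a fixed order of colours and sites. If this needs more than $k$ pixels, he sends the empty feature.

**Arthur** reads the rows in order.

- If the feature exposes a witness in the current row, he moves on.
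- If it contains the whole row and there is no witness, he records the row as bad and moves on.
- Otherwise he answers $0$.

After the $W$-th bad row or the last row, he returns the product of the signs in the recorded rows. In case (b), he instead answers $0$ if he records $W$ bad rows.

## 4 Discussion and Limitations

The Min-Max theorem of Wäldchen et al. (2024) guarantees precision one after a small part of the dataset is deleted. Our example shows how much this deletion can matter. Removing a set of measure $e^{-\gamma k}$ turns Merlin's features from uninformative into perfectly precise. One may read this as a limit of the protocol, or as a fragility of precision as a measure of explanation quality. On either reading, a large AFC does not require correlated pixels, and exploiting it need not be computationally hard. This is consistent with the worst-case hardness proved by Wäldchen (2023).

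The class map is artificial and the constants are very large. We do not claim that natural data has this structure or that gradient training finds these agents. The result shows that a guarantee for such data must use more than independence of the pixels and efficiency of the agents.

Our sharp statements use pixels with polylogarithmically many bits. For uniform binary pixels, the exact threshold and the need for the logarithmic factors in Corollary 2.5 remain open. We also leave open the case $\vartheta=1-1/e$.

## 5 Conclusion

On independent pixels, a $k$-pixel Merlin-Arthur classifier with errors $\vartheta^k$ certifies its own features when $\vartheta<1-1/e$. For every larger $\vartheta<1$, it certifies that informative features of size $O(k^2)$ exist, and no smaller order of size can be guaranteed.

# Supplementary Material

## A Alternative Setups

Wäldchen et al. (2024) discuss two other interactive setups. The data space of Theorem 2.4(a) passes the tests of both. We use the estimates from Appendix B.4.

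### A.1 Debate Model

In the version of debate (Irving et al., 2018) that they consider, Arthur sees one feature from each prover. Let him apply his rule to their union. Adding pixels of the same data point never changes a nonzero answer. His error is therefore at most $e^{-\gamma k}$ against every opponent.

### A.2 Adversarial Classifier

Yu et al. (2019) require that the class cannot be predicted from the pixels Merlin leaves behind. Our Merlin chooses his positions from the shares alone. If there is a bad row and he stays within his budget, he removes a sign that is a factor of the class. The class is then uniform, even given all shares and all remaining pixels.

There is no bad row with probability at most $e^{-w/2}\le\eta$, and the budget is exceeded with probability at most $e^{-\gamma k}$. Every adversarial classifier therefore has accuracy at most $\frac12+\eta$ for large $k$.

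In the counterexample of Wäldchen et al. for this setup, the selected features substantially overlap informative ones, which suggested that a modified objective might help. Here a typical data point has no informative feature even of size $0.99d$.

## B Theoretical Details

Throughout B.1–B.4, we first take $\lambda$ large and then $k$ large, as in Section 3. Every level satisfies $g\ge b^2$, so any estimate valid for large $g$ holds on all levels.

### B.1 Conditioning on a Feature

Call a row *open* for $\mathbf z$ if $\mathbf z$ contains at most $(1-\sigma)s$ of its pixels. We write $\mathbb P_{\mathbf z}$ for probability conditioned on $\mathbf z\subseteq\mathbf x$.

**Lemma B.1.** *Under $\mathbb P_{\mathbf z}$ the rows are independent. The marks at exposed sites are fixed, and all other colour-site pairs are marked independently with their original probabilities. In an open row, $\mathbf z$ exposes at most a fraction $1-\sigma$ of the sites of length $0$ and at most a fraction $e^{-g}$ of those of length $\ell_g$.*

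*Proof.* Different colour-site pairs use different shares. A pair with an unexposed site has a share outside $\mathbf z$, so its sum is uniform. This proves the independence claims. The claim for length $0$ is the definition of an open row.

The rest is the standard expander-walk estimate. Let $G$ be the transition matrix of the graph and $J$ the averaging matrix. Since $5\sqrt2/8<0.9$, we have $G=0.1J+0.9C$ with $\|C\|\le1$. Let $\Pi$ be the coordinate projection onto the pixels in $\mathbf z$. Then
$$\|\Pi G\Pi\|\le0.1(1-\sigma)+0.9=1-\sigma/10.$$
The exposed fraction is $s^{-1}\langle\mathbf 1,(\Pi G\Pi)^{\ell_g}\mathbf 1\rangle\le(1-\sigma/10)^{\ell_g}\le e^{-g}$. ∎

Consider a level-$g$ colour in an open row, and let $Y$ count its marks at unexposed sites. Then $Y\sim\mathrm{Bin}(n',1/n)$ with $n\ge8^g$ and $(1-e^{-g})n\le n'\le n$. This law tends to $\mathrm{Poi}(1)$ as $g\to\infty$, uniformly in $k$ and $\mathbf z$. Since $\ln(1/\rho)=0.45867\ldots$ and $(1-2/e)/\rho=0.4180\ldots$, we obtain

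$$0.63<e^{-0.4587}\le\mathbb P[Y\ge1]\le e^{-0.4586}<0.64,\qquad0.41\le\mathbb P[Y\ge2\mid Y\ge1]\le0.42.\tag{2}$$

This includes the empty feature. Hence the unconditional probability $p_g$ that a level-$g$ block is complete satisfies

$$p_g\le\tfrac12,\qquad e^{0.001g}\le m_gp_g\le e^{0.0014g}.\tag{3}$$

### B.2 A Random Row

For a row with a reserve witness but no primary witness, put $X=12g^2/\sigma$, where $g$ is the lowest level of a complete block. For all other rows put $X=0$.

**Lemma B.2.**

1. *We have $w/(2r)\le\beta\le w/r$, and the highest level used is $O(\log\log k)$.*
2. *A row raises an alarm with probability at most $e^{-\psi(\sigma-2\xi)b}$.*
3. *We have $\mathbb Ee^{bX}\le2$.*

*Proof.* 1. Let $\beta_0$ be the probability that there is no primary witness. As $k\to\infty$,
$$\beta_0\to(1-\mathbb P[\mathrm{Poi}(\lambda)\ge b])^{m_0}\in(0,e^{-b^6}].$$
Thus $w/r<\beta_0\le2e^{-b^6}$ for large $k$. Each added block multiplies the probability of a bad row by $1-p_g\ge\frac12$. By (3), a full level multiplies it by at most $\exp(-e^{0.001g})$. The required initial segment therefore exists and ends at a level $O(\log\log k)$. Its minimality gives $\beta\ge w/(2r)$.

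2\. For $N\sim\mathrm{Poi}(\lambda)$ and $j\ge b$, we have $\mathbb P[N=j+h]\le\mathbb P[N=j]\prod_{i=1}^h\lambda/(b+i)$. Also,
$$\sum_{i=1}^h\ln\frac{b+i}\lambda\ge\lambda\int_0^{h/\lambda}\ln(e-1+u)\,du=(e-1)\lambda\,\psi(h/\lambda).$$
A union bound over the primary colours gives
$$\limsup_{k\to\infty}\mathbb P[\mathrm{A1}]\le(b^6+1)\,e^{-(e-1)\lambda\psi(h/\lambda)}=e^{-(\psi(\sigma-\xi)-o(1))b},$$
where $o(1)$ refers to $\lambda\to\infty$.

The colours of a block remain independent when it is conditioned to be complete. By (2) and Hoeffding's inequality, it is then crowded with probability at most $e^{-2(0.03)^2g}=e^{-0.0018g}$. By (3), level $g$ triggers (A2) with probability at most $e^{-0.0004g}$.

Since $\operatorname{Var}N_g\le\mu_g$, Chebyshev's inequality bounds the probability of (A3) at level $g$ by $ge^{-0.04g}$. Summed over $g\ge b^2$, the last two bounds give $e^{-\Omega(b^2)}$. The claim follows because $\psi(\sigma-\xi)>\psi(\sigma-2\xi)$.

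3\. Level $b^2$ is needed only if there is no primary witness. A level $g>b^2$ is needed only if the full level $g-1$ has no complete block. Using $b\le\sqrt g$, we get
$$\mathbb Ee^{bX}\le1+2e^{-b^6+12b^5/\sigma}+\sum_{g>b^2}\exp\!\left(12g^{5/2}/\sigma-e^{0.001(g-1)}\right)\le2.\qquad∎$$

### B.3 Suppressing Bad Rows Raises Alarms

The next lemma is the core of the argument. It applies to all features, including those that make a witness more likely without exposing one.

**Lemma B.3.** *For every feature $\mathbf z$ and every row that is open for $\mathbf z$,*
$$\mathbb P_{\mathbf z}[\text{the row raises an alarm}]\ge1-\xi\qquad\text{or}\qquad\mathbb P_{\mathbf z}[\text{the row is bad}]\ge\zeta\beta.$$

*Proof.* Assume that the alarm probability is less than $1-\xi$. All probabilities below are conditional on $\mathbf z$.

*Step 1: primary colours.* The number of unexposed marks of a primary colour has mean at least $\sigma\lambda$ and variance at most $\lambda$. It is therefore at least $h$ with probability at least $1-1/(\xi^2\lambda)\ge1-\xi$. If $\mathbf z$ exposed $b$ marks of that colour, (A1) would contradict our assumption.

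Hence there is no primary witness whenever no unexposed site has a primary mark. This has probability at least
$$(1-\lambda/s)^{sm_0}\ge e^{-2\lambda m_0}.\tag{4}$$

*Step 2: few reserve marks are exposed.* Suppose $\mathbf z$ exposes at least $3e^{g/4}$ marks of level $g$. By Lemma B.1, the conditional mean of $N_g$ is at least
$$3e^{g/4}+(1-e^{-g})\mu_g\ge\mu_g+2e^{g/4},$$
and its conditional variance is at most $\mu_g$. Then (A3) holds with probability at least $1-ge^{-0.04g}\ge1-\xi$, a contradiction. So fewer than $3e^{g/4}$ blocks of level $g$ have an exposed mark.

*Step 3: the blocks.* Let $p(B)$ be the conditional probability that a block $B$ is complete. Call a colour *planted* if it has an exposed mark. A block of level $g$ is of one of three types.

- *No colour is planted.* Then $p(B)\le p_g$.

- *At least one but fewer than $g/3$ colours are planted.* By (2), $p(B)\le e^{-0.3g}$. By Step 2, the sum of $p(B)$ over all such blocks is at most $\sum_{g\ge b^2}3e^{-0.05g}\le1$.

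- *At least $g/3$ colours are planted.* Condition on the block being complete. Its colours remain independent. By (2), a planted colour has two or more marks with probability at least $0.63$, and any other colour with probability at least $0.41$. The expected number of such colours is thus at least $0.48g$. By Hoeffding's inequality, the block is crowded with probability at least $1-e^{-0.0018g}\ge1-\xi$.

A block of the third type is therefore crowded with probability at least $(1-\xi)p(B)$. If all its colours were planted, we would have $p(B)=1$, and (A2) would contradict our assumption. So $p(B)\le0.64$ by (2). Since blocks are independent,
$$\xi<\mathbb P_{\mathbf z}[\text{no alarm}]\le\exp\Big(-(1-\xi)\sum_{B\text{ of third type}}p(B)\Big).$$
As $\xi<\frac12$, this sum is at most $2\ln(1/\xi)$.

Apply $1-p\ge e^{-2p}$, valid for $0\le p\le0.64$, to the blocks of the second and third types. The blocks of the first type contribute a factor of at least $\prod(1-p_g)\ge\beta$. Hence
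$$\mathbb P_{\mathbf z}[\text{no block is complete}]\ge e^{-2}\xi^4\beta.$$
The primary colours are independent of the blocks, so multiplying by (4) gives the bound $\zeta\beta$. ∎

### B.4 Proof of the Main Theorem

*Size and running time.* We have $r^2/(4W)\le d\le r^2/W$, so $d=\Theta(k^2)$. A pixel lies on at most $(\ell+1)8^\ell$ sites of length $\ell$. Level $g$ thus uses $e^{O(g)}\log k$ bits per pixel, and Lemma B.2(1) gives $\log_2q\le\mathrm{polylog}\,k$. The class maps and agents only compute marks, count them and multiply signs, which takes time $d\cdot\mathrm{polylog}\,k$.

*Exceptional events.* Let $X_1,\dots,X_r$ be the values of $X$ in the rows, and let $L=\{\sum_iX_i>r\}$. Lemma B.2 gives

$$\mathbb P[U]\le2^re^{-\gamma'br},\qquad\mathbb P[L]\le2^re^{-br},\qquad\mathbb P[R]\le w/W\le\eta/8.$$

The first estimate is a union bound over sets of rows, and the others are Markov's inequality. We have $\gamma'<1$, and $\gamma'b-\ln2>\gamma(b+2)$ for large $\lambda$. Hence, for large $k$,

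$$4\,(\mathbb P[U]+\mathbb P[L])\le e^{-\gamma k}.\tag{5}$$

*Features are uninformative.* Let $\mathbf z$ have size at most $(1-\sigma)^2rs$. Then at least $\sigma r$ rows are open. Let $Z$ be the event that $\mathbf x\notin U$ and no open row is bad. We claim that $\mathbb P_{\mathbf z}[Z]\le\eta$.

If at least $\xi r$ open rows satisfy the second alternative of Lemma B.3, then
$$\mathbb P_{\mathbf z}[Z]\le(1-\zeta\beta)^{\xi r}\le e^{-\xi\zeta w/2}\le\eta.$$
Otherwise at least $(\sigma-\xi)r$ rows satisfy the first alternative, so the expected number of alarms is at least $(\sigma-2\xi)r$. Hoeffding's inequality then gives $\mathbb P_{\mathbf z}[\mathbf x\notin U]\le e^{-2\xi^2r}\le\eta$. This proves the claim.

Now condition on $\mathbf z$ and on all shares. This determines whether $Z$ holds, and it makes $c$ the product of a fixed set of signs. We show that outside $Z$ this set contains a sign not in $\mathbf z$. This is clear where $c=\chi$. Where $c=f$, we have $\mathbf x\notin U$, so some open row is bad.

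- In case (b), we also have $\mathbf x\notin R$. So $f$ includes all bad rows, and in particular the open one.
- In case (a), assume that $\mathbf z$ is contained in some data point outside $R$. Then fewer than $W$ bad rows lie entirely in $\mathbf z$. The first bad row of $\mathbf x$ that does not lie entirely in $\mathbf z$ is therefore among the first $W$ bad rows, and $f$ includes it.

Outside $Z$, the class is thus conditionally uniform. It follows that $|\mathbb P_{\mathbf z}[c=1]-\frac12|\le\eta/2$. This holds for every $\mathbf z$ of the stated size in case (b), and for every such feature of a point outside $R$ in case (a). Since $\mathbb P[R]\le\eta$, both claims about features follow. The empty feature shows that each class has probability at least $\frac14$.

*Soundness.* A nonzero answer $A(\mathbf z)$ equals $f(\mathbf x)$ for every $\mathbf x\supseteq\mathbf z$. In case (b), it also implies $\mathbf x\notin R$. In both cases Morgana can therefore win only on $U$. By (5), $\epsilon_s\le4\,\mathbb P[U]\le e^{-\gamma k}$.

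*Completeness.* Outside $L$, Merlin needs at most
$$br+\sum_iX_i+Ws\le(b+2)r\le k$$
pixels, and his feature determines $f$. In case (a), he fails only on $U\cup L$, so $\epsilon_c\le e^{-\gamma k}$ by (5). In case (b), he fails only on $U\cup L\cup R$, so $\epsilon_c\le e^{-\gamma k}+\eta/2\le\eta$. ∎

*Proof of Corollary 2.5.* Apply Theorem 2.4(b) with $\sigma=\frac12$, any admissible $\gamma$, and budget $k_0=\lfloor k/\log^Ck\rfloor$. Choose the constant $C$ so that $\log_2q\le\log^Ck$. Replace every pixel by its bits. Merlin sends at most $k$ bits, and Arthur ignores partly revealed pixels, so the errors are unchanged.

A feature with at most $d/4$ bits touches at most $d/4$ pixels. Its conditional class probability is an average of those of its completions to whole pixels. It therefore lies within $\eta$ of $\frac12$. ∎

### B.5 Matching Bounds and the Threshold

Let $V=\{\mathbf x:\exists\,\mathbf z\subseteq\mathbf x,\ A(\mathbf z)=-c(\mathbf x)\}$, so that $\mathbb P[V]\le\epsilon_s$.

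*Proof of Lemma 2.6(i).* We prove a one-pixel inequality and tensorise it in the usual way. Write $\theta=\theta_p$. For $u\ge0$,
$$\max(1,\theta u^p)\le u^p-p(u-1).\tag{6}$$
The bound for $1$ is Bernoulli's inequality. The bound for $\theta u^p$ holds because $p(u-1)/u^p$ attains its maximum $1-\theta$ at $u=p/(p-1)$.

Let $\mathbb E_i$ average over pixel $i$. For $\varphi\ge0$, define the monotone operator $T_i\varphi=\max(\mathbb E_i\varphi,\theta^{1/p}\varphi)$. Applying (6) to $u=\varphi/\mathbb E_i\varphi$ and averaging gives $\|T_i\varphi\|_p\le\|\varphi\|_p$; the case $\mathbb E_i\varphi=0$ is trivial. Choosing the second term of $T_i$ for $i\in S$ and the first term otherwise shows that
$$T_1\cdots T_d\,\varphi\ge\theta^{|S|/p}\,\mathbb E[\varphi\mid\mathbf x_S]\quad\text{for every }S.$$
For $\varphi=\mathbf 1_V$, this yields
$$\mathbb E_{\mathbf y}\max_{|S|\le k}\mathbb P[\mathbf x\in V\mid\mathbf y_S\subseteq\mathbf x]\le(\theta^{-k}\epsilon_s)^{1/p}.$$
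If $A(M(\mathbf y))=c(\mathbf y)$, every point of the opposite class that contains $M(\mathbf y)$ lies in $V$. The remaining $\mathbf y$ have probability at most $\epsilon_c$. ∎

For the second part we use the following result (Kahn et al., 2011; Goldstein and Rinott, 2007, Theorem 1.5 of the arXiv version).

**Dual BKR inequality.** *Let $\mathbf x,\mathbf y$ be independent samples from one product distribution, and let $F,F'$ be sets of features. The probability that there are $\mathbf z\in F$ and $\mathbf z'\in F'$ on disjoint positions with $\mathbf z\subseteq\mathbf x$ and $\mathbf z'\subseteq\mathbf y$ is at most the probability that $\mathbf x$ contains both a feature from $F$ and a feature from $F'$.*

*Proof of Lemma 2.6(ii).* Draw $\mathbf x,\mathbf u^0,\mathbf u^1,\dots$ independently from $\mathcal D$, and put $S_0=\varnothing$. Let $\mathbf y^j$ agree with $\mathbf x$ on $S_j$ and with $\mathbf u^j$ elsewhere. Obtain $S_{j+1}$ by adding the positions of $M(\mathbf y^j)$ to $S_j$.

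For fixed $\mathbf u^0,\dots,\mathbf u^{j-1}$, the set $S_j$ is the query set of a decision tree on $\mathbf x$. Given these vectors and $\mathbf x_{S_j}$, the points $\mathbf x$ and $\mathbf y^j$ are therefore independent samples from one product distribution. If $c(\mathbf x)\ne c(\mathbf y^j)$, one of three events occurs.

1. Merlin fails on one of the two points. This has probability at most $2\epsilon_c$.
2. Arthur accepts $M(\mathbf x)$ and $M(\mathbf y^j)$ for opposite classes, and their positions are disjoint outside $S_j$. A point containing accepted features for both classes lies in $V$. Applying the dual BKR inequality conditionally, for both orders of the classes, bounds the probability by $2\,\mathbb P[V]\le2\epsilon_s$.
3. The set $S_{j+1}\setminus S_j$ contains a position of $M(\mathbf x)$. This happens for at most $k$ values of $j$.

Hence some $j<\lceil k/\delta\rceil$ satisfies $\mathbb P[c(\mathbf x)\ne c(\mathbf y^j)]\le2\epsilon_c+2\epsilon_s+\delta$. Fix $\mathbf u^0,\dots,\mathbf u^{j-1}$ so that this bound still holds, and put $M'(\mathbf x)=\mathbf x_{S_j}$. This selector has size at most $kj\le k^2/\delta$, and its average precision is $\mathbb P[c(\mathbf x)=c(\mathbf y^j)]$. ∎

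*Proof of Theorem 2.7.* Let $\vartheta<\rho$. Since $\theta_p\to\rho$ as $p\to\infty$, we can fix $p$ with $\theta_p>\vartheta$. Lemma 2.6(i) gives
$$\mathrm{Pr}_{\mathcal D}(M)\ge1-\vartheta^k-(\vartheta/\theta_p)^{k/p}\ge a$$
for large $k$, so $t(k,\vartheta)\le k$. The parity of $k$ uniform bits has an error-free $k$-pixel classifier, and all its smaller features have precision $\frac12$. Hence $t(k,\vartheta)=k$.

Now let $\rho<\vartheta<1$. Lemma 2.6(ii) with $\delta=(1-a)/2$ gives $t(k,\vartheta)=O(k^2)$. For the lower bound, put $\gamma=\ln(1/\vartheta)<\psi(1)$. Choose $\sigma<1$ with $\sigma\psi(\sigma)>\gamma$, and choose $\eta>0$ with $\frac12+2\eta<a$. In the data space of Theorem 2.4(a), every selector of size at most $(1-\sigma)^2d=\Omega(k^2)$ has average precision below $a$. ∎
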